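\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assump}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\wid}{\mathrm{width}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\title{\bf Primal-Dual Online Optimization of Unknown Dynamical Plants\\ with Time-Average Constraints and Time-Average Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Contextual Bayesian optimization with time-average constraints treats a control system as a static map that is measured at every step. This paper removes both idealizations. The plant is an unknown nonlinear dynamical system with bounded transients. It runs on a single trajectory under arbitrary exogenous disturbances, and it is observed only through occasional readings of meters that accumulate the cost and the constraint values. We give a primal-dual algorithm that has zero time-average constraint violation and competes, in closed loop, with the best gain schedule of a given class, including schedules that violate the constraints temporarily. The number of readings is of the order of the maximum information gain. For an analytic contracting plant with finitely many unknown parameters, the regret over $T$ steps is $\tO(\sqrt T)$ and polylogarithmically many readings suffice. For a static plant, the known $\tO(\gamma_T\sqrt T)$ contextual regret is obtained from $\cO(\gamma_T)$ readings in place of $T$ measurements. Lower bounds show that the dependence on the horizon, on the transients and on the permitted temporary violation is optimal up to logarithms.
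\end{abstract}

\section{Introduction}

Buildings, reactors and data centers are operated under changing weather, prices and loads. Many of their constraints concern accumulated quantities, such as energy, discomfort or the impurity of a blended product. Tuning their controllers online is difficult for three reasons. First, the plant is unknown. Second, it has a state, so each change of parameters starts a transient that affects later costs and constraints. Third, the effect of a single step is often not measured: the operator sees a meter, a bill or an assay of a tank.

Contextual Bayesian optimization~\cite{krause} addresses the first difficulty. Building on~\cite{zhou}, Xu, Jiang, Svetozarevic and Jones~\cite{xu} proposed the primal-dual algorithm PDCBO. Under adversarial contexts it has regret $\cO(\gamma_T\sqrt T)$ and zero time-average violation, where $\gamma_T$ is the maximum information gain. Later work treats general regression models~\cite{bernasconi,sarkar,pandit}. In all these results the outcome of a step depends only on the current parameters and context, and it is measured immediately.

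The other two difficulties have been studied separately. For plants with a state, online control can be reduced to learning with switching costs~\cite{lin,yxu,nakamura}. The standard tool there is lazy sampling~\cite{geulen}, which preserves expected costs but does not keep a realized constraint total close to its mean. Aggregated measurements have been studied for bandits without contexts~\cite{pike,zhang} and for episodic reinforcement learning~\cite{efroni}.

The benchmark also needs care. No algorithm can compete with all policies that are feasible only on average over the whole horizon~\cite{mannor}. Braverman et al.~\cite{braverman} recently showed that if finitely many experts stay within $D$ of a spending plan, then the regret is additive in $D$. Their costs are fully observed, and their learner mixes the experts or resamples at every step. On a plant with a state, this may start a new transient at every step.

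To our knowledge, no earlier method has $\tO(\sqrt T)$ closed-loop regret and zero time-average violation on an unknown nonlinear dynamical plant under adversarial disturbances, even with a measurement at every step. Our contributions are as follows.
\begin{itemize}
\item We propose \textbf{M}etered \textbf{P}rimal-\textbf{D}ual \textbf{T}uning (MPDT), which has such a guarantee and needs only $\cO(\gamma_T)$ meter readings (Thm.~\ref{thm:main}). Lower bounds are given in Prop.~\ref{prop:lower}.
\item We give a causal switching rule that follows a slowly varying mixture of controllers for $n$ steps with $\cO(\sqrt n)$ switches. It keeps all running totals within $\tO(\sqrt n)$ of those of the mixture (Lem.~\ref{lem:round}).
\item We apply the theorem to analytic contracting plants (Prop.~\ref{prop:analytic}) and to the setting of~\cite{xu} (Cor.~\ref{cor:static}). In the latter, MPDT competes with the optimal solution for each context even when the readings cannot identify that solution.
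\end{itemize}

\section{Problem Formulation}

At each step $t\in[T]=\{1,\dots,T\}$, the tuner observes a context $z_t\in\mathcal Z$ and selects controller parameters $\theta_t\in\Theta$. The contexts are \emph{exogenous}: the sequence $z_1,\dots,z_T$ is arbitrary and unknown, but it is fixed in advance. We write $x_t=(\theta_t,z_t)$ and call $X_t=(x_1,\dots,x_t)$ the \emph{history}.

A \emph{plant} is a map $h=(h_0,\dots,h_N)=(f,g)$ from histories to $\mathbb R^{N+1}$, with $N\ge1$. The cost at step $t$ is $f(X_t)$, and the constraint values are $g(X_t)\in\mathbb R^N$. The feedback loop that $\theta_t$ configures is part of the plant. A \emph{policy} $\pi$, or gain schedule, selects $\theta_t$ as a function of $z_1,\dots,z_t$. We write $X_t^\pi$ for the history obtained by using $\pi$ from the first step. Vector inequalities and $[\cdot]^+$ are elementwise, $\one$ is the all-ones vector, and an interval is a set of consecutive steps.

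\begin{assump}\label{as:rkhs}
Each $h_i$ has norm at most $1$ in the reproducing kernel Hilbert space (RKHS) of a known kernel $k$ on histories, and $k(X,X)\le1$.
\end{assump}
In particular $|h_i|\le1$. Separate kernels and norm bounds, as in~\cite{xu}, are covered by averaging the kernels and rescaling the outputs.

\begin{assump}\label{as:trans}
If two input sequences have the same contexts, and the same parameters on an interval $I$, then their histories satisfy $\sum_{t\in I}\|h(X_t)-h(X'_t)\|_\infty\le\tau$.
\end{assump}
Thus $\tau$ bounds the total effect of one transient. A static plant has $\tau=0$. The contexts may vary arbitrarily fast.

\begin{assump}\label{as:meter}
The only feedback is a meter. After step $t$, the tuner may read
\[
Y_t=\sum_{s=1}^t\big(h(X_s)+w_s\big)+b_t,\qquad Y_0=0 .
\]
Each coordinate of $w_s$ is $\sigma$-sub-Gaussian conditionally on the past. The errors $b_t$ are arbitrary with $\|b_t\|_\infty\le B$.
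\end{assump}
The error $b_t$ can represent quantization, or material that has been produced but has not yet reached the meter.

\begin{assump}\label{as:slater}
There is a policy $\bar\pi$, called \emph{safe for $h$}, such that $\sum_{t\in I}g(X_t^{\bar\pi})\le(D-\xi|I|)\one$ for every interval $I$ and every context sequence. Here $\xi\in(0,1]$ and $D\ge0$.
\end{assump}
For static plants this is implied by the uniform Slater condition of~\cite{xu}. The safe policy of the true plant is unknown. The tuner knows $T,\tau,\sigma,B,D,\xi$ and a family $\cF\ni h$ of plants that satisfy Assumptions~\ref{as:rkhs}, \ref{as:trans} and~\ref{as:slater}. One may take the family of all such plants.

\section{Performance Metric}

Let $\Pi$ be a finite class of policies. We call $\pi\in\Pi$ \emph{admissible} if, on the true plant and the actual contexts,
\begin{equation}\label{eq:adm}
\sum_{t\in I}g(X_t^\pi)\le D\one\qquad\text{for every interval } I\subset[T].
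\end{equation}
For $D=0$ this is feasibility at every step. For $D>0$ the policy may use the freedom that a time-average constraint gives, up to a backlog $D$. The tuner does not know which policies are admissible. The two metrics are
\[
\mathcal R_T=\max_{\pi\text{ admissible}}\ \sum_{t=1}^T\big(f(X_t)-f(X_t^\pi)\big),
\qquad
\mathcal V_t=\Big\|\Big[\sum_{s=1}^t g(X_s)\Big]^+\Big\| .
\]
Both include all the transients that the tuner causes. Each policy is evaluated on its own trajectory.

\section{Regression from Meter Readings}

For $a>0$, the maximum information gain is
\[
\gamma_T(a)=\sup\ \tfrac12\log\det(I+a^{-1}\mathbf K),
\]
where $\mathbf K$ ranges over the kernel matrices of lists of $T$ histories. We write $\gamma_T=\gamma_T(1)$. Fix $\delta\in(0,1)$ and an integer $m\in[T]$ with
\begin{equation}\label{eq:m}
\gamma_T(m)\le m .
\end{equation}
The value $m=\max\{1,\lceil\gamma_T\rceil\}$ always works. As in~\cite{whitehouse}, the larger regularizer in~\eqref{eq:m} gives a better rate for rough kernels. Set
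\[
n=\lceil T/m\rceil,\qquad
\kappa=2B+\sigma\sqrt{2n\log\big(4(N+1)T^2/\delta\big)},\qquad
\beta=2\sqrt{m(n+3\kappa^2)} .
\]

The tuner keeps a set $\cC$ of plants consistent with the readings, initially $\cF$, and an arbitrary \emph{nominal} plant $\hat h=(\hat f,\hat g)\in\cC$. For a list $S$ of histories, define
\[
\wid(S)=\sup_{h'\in\cC}\Big\|\sum_{X\in S}(h'-\hat h)(X)\Big\|_\infty .
\]
This is the uncertainty of a sum. It can be far smaller than the sum of the pointwise uncertainties, which is what confidence bound methods control.

\medskip\noindent\textbf{Reading rule.} Let $t'$ be the time of the last reading, initially $0$. After step $t$, read the meter if $t-t'=n$ or $\wid(X_{t'+1},\dots,X_t)>\beta$. After a reading, keep in $\cC$ only the plants $h'$ with
\[
\Big\|\sum_{s=t'+1}^t h'(X_s)-(Y_t-Y_{t'})\Big\|_\infty\le\kappa ,
\]
and choose a new nominal plant in $\cC$. If $\cC$ becomes empty, the algorithm stops and arbitrary parameters are applied.

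\medskip
The readings divide $[T]$ into \emph{phases}. The next lemma applies the elliptical potential argument~\cite{abbasi,russo} to phase totals.

\begin{lemma}\label{lem:read}
There are at most $4m$ phases. With probability at least $1-\delta/2$, we have $h\in\cC$ at all times. On this event, for all $t$,
\[
\Big\|\sum_{s=1}^t(h-\hat h)(X_s)\Big\|_\infty\le4m(\beta+2),
\]
where each term uses the nominal plant in force at step $s$.
\end{lemma}

The nominal plant therefore predicts the totals of the trajectory that is actually run. It may still be wrong about the best policy, and the algorithm has to find this out at a small cost.

\section{Algorithm and Theoretical Guarantees}

Let $K=2\cdot10^4$, $c=1/(10K)$ and $A=12/c$. Let $\epsilon\in(0,0.1]$ be a small constant that depends only on $N$. No constant has been optimized. Set
\begin{gather*}
b=2\beta+2\tau,\qquad \Delta=D+2b+2,\qquad
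\Gamma=\frac{\sqrt N}{\epsilon}\Big(\Delta+\sqrt{(1+\tau)n\log(3T)}\Big),\\
L=\lceil7\Gamma/\xi\rceil,\qquad \eta=\epsilon/L,\qquad T_0=2mL .
\end{gather*}
MPDT is shown in Alg.~\ref{alg:main}. A \emph{safe step} applies a fixed safe policy of the current nominal plant. A \emph{round} computes a plan, which is a time-varying mixture of policies, and executes it with few switches. Within a round we number the steps from $1$, while $X_t$ and $X_t^\pi$ still denote the full histories up to that step.

\begin{algorithm}[htbp]
\caption{Metered Primal-Dual Tuning (MPDT).}\label{alg:main}
\begin{algorithmic}[1]
\State Let $p$ be uniform on $\Pi$. Apply the reading rule after every step, and stop after step $T$.
\State Take $T_0$ safe steps.
\While{some policy has not been deleted}
\State Run one round: compute the plan of Alg.~\ref{alg:plan} step by step and execute it as in Sec.~\ref{sec:exec}.
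\State If the round ends at its step $t$ and $Z_t>0$, set $p\gets P_t/Z_t$.
\State Take $L$ safe steps.
\EndWhile
\State Take safe steps until the end.
\end{algorithmic}
\end{algorithm}

\subsection{The Plan}

The plan simulates every remaining policy on the nominal plant and divides each simulation into \emph{trials}. Trial $j$ has a policy $\pi^j$, a mass $W_j$ and an opening time $s_j$, and its first step is $s_j+1$. It also has a score $r_j$ and a backlog $Q_j\in\mathbb R^N$, both initially zero. Let $t_j$ be its latest step so far, with $t_j=s_j$ at the opening. The vector $G_t$ is the planned constraint total, with $G_0=0$. Define
\begin{gather}
u_j=2G_{t_j}-G_{s_j}-2Q_j,\qquad \omega_j(\lambda)=W_j\,e^{2r_j+\lambda^\top u_j},\notag\\
\Psi(\lambda)=\frac12\sum_j\Big(\omega_j(\lambda)-W_je^{\lambda^\top G_{s_j}}\Big)-K\Gamma^2\|\lambda\|^2 .\label{eq:psi}
\end{gather}
The sum runs over all open and closed trials of the round.

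\begin{algorithm}[htbp]
\caption{The plan of one round, for fixed $\cC$, $\hat h$ and $p$.}\label{alg:plan}
\begin{algorithmic}[1]
\State Open one trial of mass $p(\pi)$ for each remaining policy $\pi$. Set $Z_0=1$.
\For{$t=1,2,\dots$}
\State \textbf{Dual update:} $\lambda_t=\arg\max_{\|\lambda\|\le1/\Gamma}\Psi(\lambda)$.
\State \textbf{Primal update:} $q_t(\pi^j)\propto\omega_j(\lambda_t)$ over the open trials $j$.
\State Observe the context. For each open $j$, set $\ell_t(\pi^j)=\big(\hat f(X_t^{\pi^j}),\ [Q_j+\hat g(X_t^{\pi^j})]^+-Q_j\big)$.
\State Set $\bar\ell_t=(\bar f_t,\bar g_t)=\sum_\pi q_t(\pi)\ell_t(\pi)$ and $G_t=G_{t-1}+\bar g_t$.
\For{each trial $j$ that was open at the start of the step}
\State $Q_j\gets[Q_j+\hat g(X_t^{\pi^j})]^+$, \quad $r_j\gets r_j+\eta\big(\bar f_t-\hat f(X_t^{\pi^j})\big)$, \quad $P_t(\pi^j)=W_je^{r_j+\eta\Delta}$.
\If{$\wid(X_{s_j+1}^{\pi^j},\dots,X_t^{\pi^j})>b$} close $j$ as a \emph{success};
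\ElsIf{$\|Q_j\|_\infty>D+2b$} close $j$ as a \emph{rejection}, delete $\pi^j$ and set $P_t(\pi^j)=0$;
\ElsIf{$|r_j|\ge1/2$} close $j$ as a \emph{failure}.
\EndIf
\State After a success or a failure, open a new trial for $\pi^j$ with mass $P_t(\pi^j)$.
\EndFor
\State Set $Z_t=\sum_\pi P_t(\pi)$. \textbf{Stop with a profit} if $Z_t\le1-c$.
\State Otherwise \textbf{stop} if the successes have total mass at least $1$, or the current phase has reached length $n$, or the horizon has been reached.
\EndFor
\end{algorithmic}
\end{algorithm}

Choosing a price and a mixture from one potential follows an idea of~\cite{braverman}, and the trials resemble sleeping experts~\cite{freund}. Their role here is to pay for exploration. A success is a stretch on which running the policy would have forced a reading. A failure is a stretch on which its cost separates from that of the mixture. The factor $2$ in the exponent of $\omega_j$ makes the mixture gain from such separations, whatever their sign.

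\subsection{Switching and Probing}\label{sec:exec}

The mixture $q_t$ has to be realized by one policy at a time. Resampling every $l$ steps causes $n/l$ transients and can move the totals by about $\sqrt{nl}$, and the best trade-off is $n^{2/3}$. The following rule does better.

\medskip\noindent\textbf{Switching rule.} Let $v_t(\pi)\in\mathbb R^{N+1}$ be vectors with $\|v_t(\pi)\|\le V$ and $\sum_\pi q_t(\pi)v_t(\pi)=0$. Let $\varphi$ be the density of $\mathcal N(0,\rho^2I)$. Put $q_0=q_1$, and draw $E_0\sim\varphi$ and $\pi_0\sim q_0$ independently. At step $t$, form the distribution
\[
\tilde q_t(\pi)\propto q_t(\pi)\,\varphi\big(E_{t-1}+v_t(\pi)\big).
\]
Keep $\pi_t=\pi_{t-1}$ with probability $\min\{1,\tilde q_t(\pi_{t-1})/q_{t-1}(\pi_{t-1})\}$. Otherwise draw $\pi_t$ with probability proportional to $[\tilde q_t-q_{t-1}]^+$. Set $E_t=E_{t-1}+v_t(\pi_t)$.

\begin{lemma}\label{lem:round}
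Suppose $(q_t,v_t)$ is a deterministic sequence of length at most $n$, and $\rho\ge2V\sqrt n$. With probability at least $1/2$, both
\begin{align*}
\max_t\Big\|\sum_{s\le t}v_s(\pi_s)\Big\|_\infty&\le2\rho\sqrt{2\log\big(16(N+1)(n+1)\big)},\\
\#\{t:\pi_t\ne\pi_{t-1}\}&\le8\Big(\frac{nV}{\rho}+\sum_t\TV(q_{t-1},q_t)\Big),
\end{align*}
where $\TV$ is the total variation distance.
\end{lemma}

The rule keeps the accumulated error, offset by $E_0$, nearly Gaussian and nearly independent of the active policy. Preserving a Gaussian law is an idea from online discrepancy minimization~\cite{alweiss,liu}. Changing the velocity only as often as invariance requires comes from the zig-zag sampler~\cite{bierkens}. The result is a randomized counterpart of sum-up rounding~\cite{sager} that looks only at the current step.

\medskip\noindent\textbf{Execution of a round.}
\begin{enumerate}
\item Run the switching rule through the whole round, with $v_t(\pi)=\ell_t(\pi)-\bar\ell_t$, $V=2\sqrt{N+1}$ and $\rho=2V\sqrt{(1+\tau)n}$.
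\item Independently, draw $U$ uniformly from $[0,A]$. As trials open, assign them consecutive half-open segments of $[0,\infty)$ of lengths $W_j$. The trial whose segment contains $U$, if there is one, is the \emph{probe}.
\item If step $t$ belongs to the probe $j$, apply $\pi^j$ and put $\ell_t^\circ=\ell_t(\pi^j)$. Otherwise apply $\pi_t$ and put $\ell^\circ_t=\bar\ell_t$.
\item End the round when the plan stops, when the meter is read, or when some coordinate of $\sum_{s\le t}(\hat h(X_s)-\ell_s^\circ)$ exceeds $\Gamma$. We call the last condition the \emph{guard}.
\end{enumerate}

\subsection{Guarantees}

Below, $\cO(\cdot)$ hides constants that depend only on $N$. The notation $\tO(\cdot)$ also hides $\sigma$ and powers of $\log(T/\delta)$.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:rkhs}--\ref{as:slater} hold, let $m$ satisfy~\eqref{eq:m}, and let $\epsilon$ be small enough in terms of $N$. For every context sequence, MPDT reads the meter at most $4m$ times. With probability at least $1-\delta$,
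\[
\mathcal R_T\le\cO\Big(\frac{\Gamma}{\xi}\Big(m+\log\frac{|\Pi|}{\delta}\Big)\Big)
\qquad\text{and}\qquad
\mathcal V_t=0\ \text{ for all } T_0\le t\le T .
\]
Here $T_0=\cO(m\Gamma/\xi)$ and $\Gamma=\tO\big(\sqrt T+\sqrt{\tau T/m}+\tau+D+\sqrt m\,B\big)$. The same holds if~\eqref{eq:adm} is required only for intervals of length at most $n$.
\end{theorem}

If $m$ is chosen to be at least $\log|\Pi|$, then using $\mathcal R_T\le2T$ the bound becomes
\begin{equation}\label{eq:simple}
\mathcal R_T\le\tO\Big(\xi^{-1}\big(m\sqrt T+\sqrt{m\tau T}+mD+m^{3/2}B\big)\Big).
\end{equation}

\noindent\emph{\textbf{Proof Sketch}} There are three steps. First, the potential~\eqref{eq:psi} stays close to zero. Hence the planned constraint total stays of order $\Gamma$, and a large mass of failures forces a profit, that is, a fixed decrease of the exponential potential of the regret. Second, the switching rule realizes the plan up to $\cO(\Gamma)$, transients included, and the safe steps repay this amount. Third, a plan that makes no profit leads to a reading with constant probability. The profits pay for the probes and safe steps of their own rounds, and there are at most $4m$ readings. The complete proofs are in the Appendix.

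\medskip
The next result collects lower bounds. The constructions are of a standard kind.

\begin{proposition}\label{prop:lower}
Let $d,l\ge1$ be integers. There are instances with $N=1$ and constant $\xi$ for which the following hold.
\begin{enumerate}
\item[(a)] For a static plant with a kernel of rank $d+1$ and $\log|\Pi|=\cO(d\log T)$, every algorithm with at most $d/2$ readings has expected regret $\Omega(T)$, even without noise. With unit noise and $T\ge d^2$, the expected regret is $\Omega(d\sqrt T)$ for any number of readings.
\item[(b)] For a known plant with $\tau=2l$, $|\Pi|=2^d$ and $T\ge2dl$, every algorithm has expected regret $\Omega(\sqrt{d\tau T})$.
\item[(c)] For a known static plant and $D\le T$, $\mathcal V_T=0$ implies $\mathcal R_T\ge D$.
\item[(d)] For a known plant with $\tau=2$ and $|\Pi|=2$, every deterministic algorithm has regret $\Omega(T)$. So does every randomized algorithm if the contexts may react to past parameters.
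\end{enumerate}
\end{proposition}

\begin{remark}
By (a) and (b), the number of readings and the first two terms of~\eqref{eq:simple} are optimal up to logarithms in the worst case over kernels. By (c), so is the linear dependence on $D$. We do not claim that the factor $m$ in front of $D$ is optimal, and for known static costs it is not~\cite{braverman}. By (d), randomization and exogenous contexts are both necessary. In particular, no deterministic method such as PDCBO can have the guarantee of Thm.~\ref{thm:main}.
\end{remark}

\begin{remark}
Thm.~\ref{thm:main} is a statement about information, and we make no claim of computational efficiency. MPDT simulates every policy in $\Pi$, computes widths over $\cC$, and needs a consistent plant together with a safe policy for it.
\end{remark}

\section{Applications}

\subsection{Analytic Contracting Plants}

Consider a closed loop with a known initial state and unknown physical parameters $\zeta\in[-1,1]^{n_\zeta}$,
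\[
y_t=F(y_{t-1},x_t,\zeta),\qquad h(X_t)=H(y_t,x_t,\zeta).
\]

\begin{proposition}\label{prop:analytic}
Suppose that, for all $x$ and $\zeta$, the map $F(\cdot,x,\zeta)$ sends a compact convex set $\mathcal Y\ni y_0$ into itself, with $\|\partial_yF\|\le\alpha<1$ on $\mathcal Y$. Suppose that $F$ and $H$ extend holomorphically in $(y,\zeta)$ to a fixed complex neighborhood of $\mathcal Y\times[-1,1]^{n_\zeta}$, with a bound independent of $x$. Then, after dividing $h$ by a constant, Assumptions~\ref{as:rkhs} and~\ref{as:trans} hold with $\tau\le C$ and $\gamma_T\le C\log^{n_\zeta+1}(3T)$, where $C$ does not depend on $T$.
\end{proposition}

Suppose also that Assumption~\ref{as:slater} holds, that $D,B=\tO(\sqrt T)$, and that $\log|\Pi|$ is polylogarithmic in $T$. Then MPDT has regret $\tO(\sqrt T)$, and zero violation after $\tO(\sqrt T)$ steps, from polylogarithmically many readings. An example is an uncertain linear system under scheduled state feedback, with a common contraction metric, bounded gains and disturbances, and quadratic costs and constraints.

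\subsection{Static Plants and the Contextual Regret}

\begin{corollary}\label{cor:static}
Let $h(X_t)=h(\theta_t,z_t)$, with $\Theta$ and $\mathcal Z$ compact and $k$ continuous. Let Assumptions~\ref{as:rkhs} and~\ref{as:meter} hold, and suppose that for each $z$ some $\theta$ has $g(\theta,z)\le-\xi\one$. Let $\theta^*(z)$ minimize $f(\cdot,z)$ subject to $g(\cdot,z)\le0$. For a suitable $\Pi$ and $D$, MPDT reads the meter at most $4m$ times and, with probability at least $1-\delta$,
\[
\sum_{t=1}^T\big(f(\theta_t,z_t)-f(\theta^*(z_t),z_t)\big)\le\tO\big(\xi^{-1}(m\sqrt T+m^{3/2}B)\big),
\qquad \mathcal V_t=0\ \text{ for } T_0\le t\le T.
\]
\end{corollary}

\begin{remark}
The benchmark $\theta^*$ need not be identifiable. Take $g(\theta,z)=\theta+\zeta z$ with $|\zeta|\le1/2$, contexts alternating between $1$ and $-1$, and $B=1$. The meter error can cancel the contribution of $\zeta$ at all times, so the feasible set of a single context is never learned.
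\end{remark}

Tab.~\ref{tab} combines these results with the information gain bounds of~\cite{janz}. In particular, $\gamma_T(a)\le C(T/a)^{d/(2\nu+d)}$ for the Mat\'ern kernel on $[0,1]^d$. The Mat\'ern regret is sublinear for every $\nu>0$, whereas the bound of~\cite{xu} needs $\nu>d/2$. We do not claim that this exponent is minimax.

\begin{table}[htbp]
\centering
\caption{Readings and regret for $B=0$ and fixed $\xi$. Here $d$ is the dimension of $(\theta,z)$. Except in the linear case, constants depend on the plant class.}\label{tab}
\smallskip
\begin{tabular}{|l|c|c|}
\hline
Plant & Readings & Regret\\ \hline
Dynamical, as after Prop.~\ref{prop:analytic} & $\cO(\log^{n_\zeta+1}T)$ & $\tO(\sqrt T)$\\
Static, linear kernel & $\cO(d\log T)$ & $\tO(d\sqrt T)$\\
Static, squared exponential kernel & $\cO(\log^{d+1}T)$ & $\tO(\sqrt T)$\\
Static, Mat\'ern kernel & $\cO(T^{d/(2\nu+2d)})$ & $\tO(T^{(\nu+2d)/(2\nu+2d)})$\\ \hline
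\end{tabular}
\end{table}

\section{Conclusion}

Online optimization under time-average constraints needs neither a static plant nor a measurement at every step. A number of cumulative readings of the order of the information gain gives zero time-average violation and, for smooth plant classes, $\tO(\sqrt T)$ closed-loop regret under arbitrary exogenous disturbances. Two questions remain open: whether the same guarantee can be obtained without enumerating the policy class, and whether it holds when $\tau$ and $D$ are unknown.

\appendix
\section*{Appendix}

We write $\phi(X)=k(X,\cdot)$. In Secs.~\ref{app:plan}--\ref{app:viol}, the constants in $\cO(\cdot)$ do not depend on $\epsilon$, so $\epsilon$ can be chosen last.

\section{Bound the Number of Readings}

\begin{proof}[Proof of Lem.~\ref{lem:read}]
Suppose that $3m$ phases end because the width exceeds $\beta$. Let $\Phi_1,\dots,\Phi_{3m}$ be the sums of $\phi(X_t)$ over these phases, and put $\Sigma_j=nmI+\sum_{l<j}\Phi_l\Phi_l^\top$.

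At the end of the $j$th such phase, some $\psi=h'_i-\hat h_i$ with $h',\hat h\in\cC$ has $|\langle\psi,\Phi_j\rangle|>\beta$. We have $\|\psi\|\le2$. Both plants agree with the earlier readings, so $|\langle\psi,\Phi_l\rangle|\le2\kappa$ for $l<j$. Hence
\[
\langle\psi,\Sigma_j\psi\rangle\le4nm+12m\kappa^2=\beta^2 ,
\]
and the Cauchy--Schwarz inequality gives $\langle\Phi_j,\Sigma_j^{-1}\Phi_j\rangle>1$.

A phase has at most $n$ steps, so $\Phi_j\Phi_j^\top\preceq n\sum\phi(X_t)\phi(X_t)^\top$, with the sum over that phase. By the matrix determinant lemma,
\[
3m\log2\le\log\det\Big(I+\frac1{nm}\sum_j\Phi_j\Phi_j^\top\Big)
\le\log\det\Big(I+\frac1m\sum_{t=1}^T\phi(X_t)\phi(X_t)^\top\Big)\le2\gamma_T(m)\le2m .
\]
This is false. So at most $3m-1$ phases end through the width. At most $m$ phases have length $n$, and at most one is cut by the horizon.

By the sub-Gaussian tail bound and a union bound, with probability at least $1-\delta/2$ we have $\|\sum_{s\in I}w_s\|_\infty\le\kappa-2B$ for every interval with $|I|\le n$. Then $h$ is never removed from $\cC$. One step increases a width by at most $2$. Therefore the sum of $h-\hat h$ over any initial part of a phase has norm at most $\beta+2$. Summing over the phases completes the proof.
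\end{proof}

\section{Bound the Number of Switches}

\begin{proof}[Proof of Lem.~\ref{lem:round}]
Let $\bar\varphi_t=\sum_\pi q_t(\pi)\varphi(\cdot+v_t(\pi))$. For a vector $v$, the second directional derivative satisfies $\|\partial_v^2\varphi\|_{L^1}\le2\|v\|^2/\rho^2$. Taylor's formula gives $\|\varphi(\cdot+v)-\varphi-\partial_v\varphi\|_{L^1}\le\|v\|^2/\rho^2$. The first-order terms average to zero under $q_t$, so
\begin{equation}\label{eq:tv}
\TV(\varphi,\bar\varphi_t)\le V^2/(2\rho^2).
\end{equation}

We analyze an ideal process. Before step $t$, it replaces $E_{t-1}$ by a vector $E'$, using the transition kernel of a maximal coupling of $\varphi$ and $\bar\varphi_t$ and fresh randomness. It then applies the switching rule with $E'$ in place of $E_{t-1}$.

We claim that $(E_t,\pi_t)$ has law $\varphi\otimes q_t$ in the ideal process. This holds at $t=0$. If it holds at $t-1$, then $(E',\pi_{t-1})$ has law $\bar\varphi_t\otimes q_{t-1}$. Given $E'$, the switching rule is a maximal coupling of $q_{t-1}$ and
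\[
\tilde q_t(\pi)=q_t(\pi)\varphi(E'+v_t(\pi))/\bar\varphi_t(E') .
\]
Thus $(E',\pi_t)$ has density $q_t(\pi)\varphi(E'+v_t(\pi))$. Since $E_t=E'+v_t(\pi_t)$, the claim follows.

The probability of a switch at step $t$ is
\begin{align*}
\E\,\TV(q_{t-1},\tilde q_t)
&\le\TV(q_{t-1},q_t)+\sum_\pi q_t(\pi)\,\TV\big(\bar\varphi_t,\varphi(\cdot+v_t(\pi))\big)\\
&\le\TV(q_{t-1},q_t)+V/\rho .
\end{align*}
The first inequality is the triangle inequality. The second holds because two translates of $\varphi$ at distance at most $2V$ are within $2V/(\sqrt{2\pi}\rho)$ in total variation.

Each of the following events has probability at most $1/8$ in the ideal process.
\begin{itemize}
\item The bound on the number of switches fails. This is Markov's inequality.
\item Some $\|E_t\|_\infty$ exceeds $\rho\sqrt{2\log(16(N+1)(n+1))}$. This follows from the Gaussian tail bound and a union bound.
\item Some replacement has $E'\ne E_{t-1}$. This follows from~\eqref{eq:tv} and $\rho^2\ge4V^2n$.
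\end{itemize}
Outside these events, the ideal process coincides with the actual one and $\sum_{s\le t}v_s(\pi_s)=E_t-E_0$.
\end{proof}

\section{Bound the Plan}\label{app:plan}

The plan does not use the random choices of its round. We always regard it as continued until it stops, even if the round ends earlier. It has at most $n$ steps. By the closing rules and the choice of parameters, at all times
\begin{equation}\label{eq:small}
|r_j|\le1,\qquad \|Q_j\|\le\sqrt N\Delta\le\epsilon\Gamma,\qquad \|\bar g_t\|\le\epsilon\Gamma,\qquad \eta\le1/\Gamma,\qquad \eta\Delta\le\epsilon,\qquad n\le\epsilon^2\Gamma^2 .
\end{equation}
Also $\ell_t(\pi)\in[-1,1]^{N+1}$ and $\hat h(X_t^\pi)\le\ell_t(\pi)$.

\begin{lemma}\label{lem:plan}
For small enough $\epsilon$, the following hold.
\begin{enumerate}
\item[(i)] At every step of the plan, $\|G_t\|\le(1+\epsilon)\Gamma$ and $Z_t\le1+1/(2A)$.
\item[(ii)] The trials that contain a step of the plan have total mass at most $4$.
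\item[(iii)] $\sum_t\TV(q_{t-1},q_t)=\cO(1+n/\Gamma)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a time $t$ \emph{regular} if $\|G_t\|\le\Gamma$, $1-c<Z_t\le1+1/(2A)$, and the trials closed by time $t$ have total mass at most $2$. Time $0$ is regular. Suppose that times $0,\dots,t-1$ are regular and that the plan takes step $t$. We prove (i) and (ii) up to step $t$, and we show that $t$ is regular unless the plan stops there.

\emph{Step 1: a priori bounds.} A trial that is open at the start of step $t$ has $|r_j|<1/2$. So these trials have total mass at most $\sqrt e\,Z_{t-1}\le2$, which proves (ii). By~\eqref{eq:small}, $\|G_t\|\le(1+\epsilon)\Gamma$, and $\|u_j\|\le4\Gamma$ up to time $t$.

Let $\Psi_s$ be the potential after step $s$. Opening or closing a trial does not change it. On the ball $\|\lambda\|\le1/\Gamma$ we have $\omega_j\le e^6W_j$. Hence, for $s\le t$,
\[
\nabla^2\Psi_s\preceq(32e^6-2K)\Gamma^2I\preceq-K\Gamma^2I .
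\]

\emph{Step 2: the potential stays small.} For $s\le t$, the increment $d_s=\Psi_s-\Psi_{s-1}$ is
\[
d_s(\lambda)=\frac12\sum_{j\text{ open}}\omega_j(\lambda)\Big(e^{2(\eta,\lambda)^\top(\bar\ell_s-\ell_s(\pi^j))}-1\Big),
\]
where $\omega_j$ is taken before the step. The exponent is $\cO(1/\Gamma)$, and $\nabla\omega_j=\omega_ju_j$. Therefore $\|\nabla d_s\|=\cO(1)$ on the ball. At $\lambda=\lambda_s$ the terms that are linear in the exponent cancel, by the primal update. So $d_s(\lambda_s)=\cO(\Gamma^{-2})$.

Since $\lambda_s$ maximizes the strongly concave function $\Psi_{s-1}$ over the ball,
\[
\Psi_s(\lambda)\le\Psi_s(\lambda_s)-\tfrac12K\Gamma^2\|\lambda-\lambda_s\|^2+\cO(1)\|\lambda-\lambda_s\| .
\]
It follows that
\begin{equation}\label{eq:stab}
\max\Psi_s\le\max\Psi_{s-1}+\cO(\Gamma^{-2}),\qquad \|\lambda_{s+1}-\lambda_s\|=\cO(\Gamma^{-2}).
\end{equation}
As $\max\Psi_0=0$, we obtain $\Psi_t\le\cO(n/\Gamma^2)\le\cO(\epsilon)$ on the ball.

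\emph{Step 3: telescoping.} For each trial that contains a step, put
\[
a_j=W_je^{\lambda^\top G_{s_j}},\qquad \chi_j=r_j+\eta\Delta+\lambda^\top(G_{t_j}-G_{s_j}).
\]
Then $\omega_j=a_je^{2\chi_j}e^{-2\eta\Delta-2\lambda^\top Q_j}$. By~\eqref{eq:small} and (ii), dropping the last factor changes $\Psi_t$ by $\cO(\epsilon)$. Next,
\[
\tfrac12a_j(e^{2\chi_j}-1)=a_j(e^{\chi_j}-1)+\tfrac12a_j(e^{\chi_j}-1)^2 .
\]
If $j'$ is the successor of $j$, then $a_{j'}=a_je^{\chi_j}$. The first trial of $\pi$ has $a_j=p(\pi)$. If $\pi$ has not been deleted, its trial containing step $t$ has $a_je^{\chi_j}=P_t(\pi)e^{\lambda^\top G_t}$. So the terms $a_j(e^{\chi_j}-1)$ telescope. For small enough $\epsilon$ and all $\|\lambda\|\le1/\Gamma$, we obtain
\begin{equation}\label{eq:key}
Z_te^{\lambda^\top G_t}+\sum_{j\text{ rejected}}a_je^{\chi_j}+\frac12\sum_ja_j(e^{\chi_j}-1)^2\le1+K\Gamma^2\|\lambda\|^2+\frac1{2A}.
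\end{equation}

\emph{Step 4: consequences.} Take $\lambda=0$, so that $a_j=W_j$. A rejection has $e^{\chi_j}\ge1/e$. A failure has $|\chi_j|\ge0.4$, and hence $\frac12(e^{\chi_j}-1)^2\ge1/20$. If $M$ is the total mass of the failures and rejections, then~\eqref{eq:key} gives
\[
Z_t+M/20\le1+1/(2A).
\]
This completes (i). If the plan does not stop at $t$, then $Z_t>1-c$, so $M\le1$. The successes then have mass less than $1$, so the closed trials have mass at most $2$.

Finally, suppose $\|G_t\|>\Gamma$. Take $\lambda=G_t/(4K\Gamma\|G_t\|)$ in~\eqref{eq:key}. Since $1/(2A)\le1/(16K)$,
\[
Z_t\Big(1+\frac1{4K}\Big)\le1+\frac1{8K}.
\]
Thus $Z_t\le1-c$ and the plan stops. This completes the induction and proves (i) and (ii).

\emph{Step 5: proof of (iii).} Let $s$ and $s+1$ be steps of the plan. The unnormalized weights that define $q_{s+1}$ sum to at least $e^{-5}Z_s\ge e^{-5}/2$. If a trial stays open after step $s$, the logarithm of its weight changes by
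\[
\cO(1/\Gamma)+\|u_j\|\,\|\lambda_{s+1}-\lambda_s\|=\cO(1/\Gamma),
\]
by~\eqref{eq:stab}. If trial $j$ closes at step $s$, the old and new weights of its policy are both $\cO(W_j)$. Hence $\TV(q_s,q_{s+1})=\cO(1/\Gamma+\text{mass closed at step }s)$. Summing and using (ii) gives (iii).
\end{proof}

\section{Bound Cumulative Violation}\label{app:viol}

One step changes the quantity in the guard by at most $2$. So at every step of a round,
\begin{equation}\label{eq:guard}
\sum_{s\le t}\hat h(X_s)\le\sum_{s\le t}\ell^\circ_s+2\Gamma\one .
\end{equation}

\begin{lemma}[Cumulative Violation Bound]\label{lem:viol}
If $h\in\cC$ at all times, then $\mathcal V_t=0$ for all $T_0\le t\le T$.
\end{lemma}

\begin{proof}
Before a probe starts, the constraint part of $\sum_{s\le t}\ell_s^\circ$ is $G_t$. Once a probe $j$ has started, it is $G_t-(G_{t_j}-G_{s_j})+Q_j$. By Lem.~\ref{lem:plan}(i) and~\eqref{eq:small}, each coordinate is at most $4\Gamma$. By~\eqref{eq:guard}, any initial part of a round contributes at most $6\Gamma$ to $\sum_s\hat g_i(X_s)$.

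A stretch of $l$ safe steps with one nominal plant contributes at most $D+\tau-\xi l$. This follows from Assumptions~\ref{as:trans} and~\ref{as:slater} for that plant. There is one stretch at the start and one after each round, and each reading adds at most one more.

Note that $\beta+2+D+\tau\le\Gamma$. We count the additional stretches caused by readings separately. Then a round with its $L$ safe steps contributes at most $7\Gamma-\xi L\le0$, and an unfinished such pair contributes at most $7\Gamma$. With Lem.~\ref{lem:read}, for $t\ge T_0$,
\[
\sum_{s=1}^tg_i(X_s)\le4m(\beta+2)+(4m+1)(D+\tau)+7\Gamma-\xi T_0\le(4m+8)\Gamma-14m\Gamma\le0 .\qedhere
\]
\end{proof}

The guard enforces~\eqref{eq:guard} on every trajectory. The next lemma shows that it often plays no role. Call a round \emph{final} if it ends with a reading or at the horizon. Call it \emph{profitable} if $Z_t\le1-c$ at its last step, and \emph{probing} if it executes a step of a probe.

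\begin{lemma}\label{lem:dich}
Let $\epsilon$ be small enough, and condition on the past at the start of a round. The round is probing with probability at most $4/A$. If its plan stops with a profit, the round is profitable or final with probability at least $1/2$. Otherwise it is final with probability at least $1/(2A)$.
\end{lemma}

\begin{proof}
The contexts are exogenous, so the conditioning determines the whole plan. The first claim follows from Lem.~\ref{lem:plan}(ii).

Let $\mathcal G$ be the event of Lem.~\ref{lem:round} for this plan. It has probability at least $1/2$ and is independent of $U$. On $\mathcal G$, Lem.~\ref{lem:plan}(iii) shows that the round splits into $S=\cO(1+n/\Gamma+n/\rho)$ intervals on which the applied policy is constant. The probe adds at most two of them.

On each such interval, apply Assumption~\ref{as:trans} to $\hat h$ and use $\hat h(X_s^\pi)\le\ell_s(\pi)$. This gives
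\[
\sum_{s\le t}\big(\hat h(X_s)-\ell_s^\circ\big)\le S\tau\one+\sum_{s\le t,\ s\notin\text{probe}}v_s(\pi_s).
\]
The last sum is a signed combination of at most three prefix sums. Since $\Gamma,\rho\ge\sqrt{(1+\tau)n}$, each coordinate of the right side is at most
\[
\cO\big(\tau+\sqrt{(1+\tau)n\log(3T)}\big)=\cO(\epsilon\Gamma)\le\Gamma .
\]
Hence the guard is not triggered on $\mathcal G$, and the round lasts until a reading or until the plan stops. This proves the second claim. It also proves the third claim when the plan stops at the phase length or at the horizon.

In the remaining case, the successes have total mass at least $1$, and their segments lie in $[0,4]$. With probability at least $1/(2A)$, the event $\mathcal G$ occurs and $U$ lies in the segment of a success $j$. Suppose that the meter is not read in this round up to and including the last step of $j$. Then $\pi^j$ is applied at all the steps of $j$. By the definition of a success, some $h'\in\cC$ satisfies
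\[
\Big\|\sum_{s=s_j+1}^{t_j}(h'-\hat h)(X_s^{\pi^j})\Big\|_\infty>2\beta+2\tau .
\]
By Assumption~\ref{as:trans} for $h'$ and $\hat h$, the same sum along the actual histories has norm greater than $2\beta$. But that sum is a difference of two sums over initial parts of the current phase. Each of these has norm at most $\beta$, because no reading was triggered. This is a contradiction, so the round is final.
\end{proof}

\section{Bound Cumulative Regret and Proof of Thm.~\ref{thm:main}}

For each round, define
\[
S'=\frac1A+\ind\{\text{probing}\}-c\,\ind\{\text{profitable}\}-12\,\ind\{\text{final}\}.
\]
Since $c/2=6/A$, Lem.~\ref{lem:dich} shows that the conditional mean of $S'$ is at most $(1+4-6)/A=-1/A$. The variable $S'$ lies in an interval of length $14$. By Hoeffding's lemma, the conditional mean of $e^{S'/(25A)}$ is at most $1$. There are at most $T$ rounds, so Markov's inequality for the product gives $\sum S'\le25A\log(2/\delta)$ with probability at least $1-\delta/2$. At most $4m$ rounds are final. On this event, therefore,
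\begin{equation}\label{eq:sum}
\sum_{\text{rounds}}\Big(\frac1A+\ind\{\text{probing}\}-c\,\ind\{\text{profitable}\}\Big)\le48m+25A\log(2/\delta).
\end{equation}

Assume~\eqref{eq:sum} and the event of Lem.~\ref{lem:read}. Let $\pi\in\Pi$ satisfy~\eqref{eq:adm} on the intervals of length at most $n$.

We first show that $\pi$ is never deleted. While a trial of $\pi$ has not succeeded, the sums of $h$ and $\hat h$ along $X^\pi$ differ by at most $b$ on each of its initial parts. They therefore differ by at most $2b$ on each of its subintervals. Every coordinate of $Q_j$ is either zero or a sum of $\hat g_i$ over such a subinterval. Hence $\|Q_j\|_\infty\le D+2b$, and no rejection occurs.

Now consider a round that ends at its step $t$ and changes $p$ to $p'$. Suppose that its steps fall into $J$ trials of $\pi$. Each of them has width at most $b+2\le\Delta$. Therefore
\[
\log\frac{p'(\pi)}{p(\pi)}+\log Z_t=\eta\sum_{s\le t}\big(\bar f_s-\hat f(X_s^\pi)\big)+\eta J\Delta\ \ge\ \eta\sum_{s\le t}\big(\bar f_s-f(X_s^\pi)\big).
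\]
By~\eqref{eq:guard}, and since $|r_j|\le1$ for the probe,
\[
\eta\sum_{s\le t}\big(\hat f(X_s)-\bar f_s\big)\le2\eta\Gamma+\ind\{\text{probing}\}.
\]
The safe steps after the round add at most $2\eta L$ to $\eta\sum_s(\hat f(X_s)-f(X_s^\pi))$. We have $2\eta\Gamma+2\eta L\le3\epsilon\le1/(2A)$ for small $\epsilon$. By Lem.~\ref{lem:plan}(i), $\log Z_t\le1/(2A)-c\,\ind\{\text{profitable}\}$. So over the round and its safe steps,
\[
\eta\sum_s\big(\hat f(X_s)-f(X_s^\pi)\big)\le\log\frac{p'(\pi)}{p(\pi)}+\frac1A+\ind\{\text{probing}\}-c\,\ind\{\text{profitable}\}.
\]

Sum over the rounds. The logarithms telescope to at most $\log|\Pi|$. Adding the first $T_0$ steps, and using~\eqref{eq:sum} and Lem.~\ref{lem:read}, we obtain
\[
\sum_{t=1}^T\big(f(X_t)-f(X_t^\pi)\big)\le4m(\beta+2)+2T_0+\frac L\epsilon\Big(\log|\Pi|+48m+25A\log\frac2\delta\Big).
\]
Since $L=\cO(\Gamma/\xi)$, this is the stated regret bound. Lem.~\ref{lem:viol} gives the claim on the violation, and Lem.~\ref{lem:read} bounds the number of readings. The order of $\Gamma$ follows from $mn\le2T$. \qed

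\section{Proofs of the Remaining Results}

\begin{proof}[Proof of Prop.~\ref{prop:lower}]
In (a), (b) and (d) we take $g\equiv-1$, so every policy is admissible. Adding a constant feature and dividing the features and outputs by $\sqrt2$ gives Assumption~\ref{as:rkhs}. This changes the regret only by a constant factor.

(a) Let $\Theta$ be the unit ball of $\mathbb R^d$ and $f=\zeta^\top\theta$. Let $\Pi$ consist of the constant policies in a $1/(100T)$-net of $\Theta$. Restricting the benchmark to this net changes the regret by at most $1/100$.

Draw $\zeta$ uniformly from the unit sphere, and condition on the randomness of the algorithm. Each reading reveals one adaptively chosen linear functional of $\zeta$. We may assume that there are exactly $M=\lfloor d/2\rfloor$ of them and that they are orthonormal. By rotational invariance, their values are distributed as the first $M$ coordinates of $\zeta$. The conditional mean of $\zeta$ given all of them is its projection on their span, which has mean square norm $M/d\le1/2$. Hence $\E\,\zeta^\top\theta_t\ge-1/\sqrt2$, while the optimal value is $-1$.

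The second claim follows from~\cite[Thm.~24.2]{ls}. It states that, on the unit ball with unit Gaussian noise and $d\le2T$, every algorithm has expected regret at least $d\sqrt T/(16\sqrt3)$ for some $\zeta$ with $\|\zeta\|^2=d^2/(48T)$.

(b) Let $\Theta=\{-1,1\}$ and $f(X_t)=\theta_{t-l}z_t$, with $f=0$ for $t\le l$. Let $J=\lfloor(T-l)/(dl)\rfloor\ge T/(4dl)$. After step $l$, form $d$ groups of $J$ blocks of length $l$. On each block let the context be an independent random sign, and set it to zero elsewhere. The parameter $\theta_{t-l}$ is chosen before the block of $t$ begins, so every algorithm has expected cost zero. Let $\Pi$ contain the $2^d$ policies that choose one sign for each group, shifted back by $l$ steps. By Khintchine's inequality, the best of them has expected cost at most $-dl\sqrt{J/2}=-\Omega(\sqrt{dlT})$.

(c) Let $\Theta=[-1,1]$, $f=-\theta$ and $g=\theta$. The policy $\theta\equiv D/T$ is admissible and has total cost $-D$. If $\mathcal V_T=0$, the total cost of the tuner is nonnegative.

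(d) Take the plant of (b) with $l=1$ and the two constant policies, and let $z_t=\theta_{t-1}$. The tuner has cost $T-1$. The two policies have opposite costs, so one of them has cost at most zero. For a deterministic algorithm and a noise-free meter, this context sequence can be fixed in advance.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:analytic}]
Under equal inputs, two states approach each other at rate $\alpha$. By Cauchy's estimates, $H$ is uniformly Lipschitz on $\mathcal Y$. Summing the geometric series gives Assumption~\ref{as:trans}.

Cauchy's estimates also give $r,C_1>0$ such that $\|\partial_yF\|\le\alpha'=(1+\alpha)/2$ and $\|\partial_\zeta F\|\le C_1$ whenever the complex points $y$ and $\zeta$ are within $r$ of $\mathcal Y$ and of the box. Let $\zeta'$ be complex and within $\min\{r,(1-\alpha')r/C_1\}$ of a point $\zeta$ of the box. By induction, $\|y_t(\zeta')-y_t(\zeta)\|\le r$ for all $t$. Thus $h_i(X)$ is a holomorphic function of $\zeta$ on a fixed neighborhood of the box, bounded uniformly in $X$.

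This neighborhood contains a product of Bernstein ellipses with some parameter $\varrho>1$. A function bounded by $M$ on such an ellipse has $j$th Chebyshev coefficient at most $2M\varrho^{-j}$ in absolute value~\cite[Thm.~8.1]{trefethen}. Applying this in each coordinate gives
\[
h_i(X)=\sum_{\mathbf j\in\mathbb N^{n_\zeta}}c_{i,\mathbf j}(X)\,\mathsf T_{\mathbf j}(\zeta),\qquad |c_{i,\mathbf j}(X)|\le C_2\varrho^{-|\mathbf j|},\qquad |\mathsf T_{\mathbf j}(\zeta)|\le1 .
\]
Use the features $(\varrho^{|\mathbf j|/2}c_{i,\mathbf j}(X))_{i,\mathbf j}$ and the weights $\varrho^{-|\mathbf j|/2}\mathsf T_{\mathbf j}(\zeta)$. Both are bounded in $\ell^2$, so Assumption~\ref{as:rkhs} holds after rescaling.

For $J=C_3\log(3T)$, the features with $|\mathbf j|>J$ have total squared norm at most $1/T$. So a kernel matrix splits as $\mathbf K_1+\mathbf K_2$, where $\mathbf K_1$ has rank at most $(N+1)(J+1)^{n_\zeta}$ and $\operatorname{tr}\mathbf K_2\le1$. Finally,
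\[
\log\det(I+\mathbf K_1+\mathbf K_2)\le\operatorname{rank}(\mathbf K_1)\log(1+T)+\operatorname{tr}\mathbf K_2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:static}]
We first cover the RKHS ball. Let $\Sigma_0=mI$. Choose $x_t$ to attain $a_t=\max_x\langle\phi(x),\Sigma_{t-1}^{-1}\phi(x)\rangle$, and put $\Sigma_t=\Sigma_{t-1}+\phi(x_t)\phi(x_t)^\top$. The numbers $a_t\le1$ are nonincreasing, and
\[
\frac12\sum_{t\le T}a_t\le\sum_{t\le T}\log(1+a_t)=\log\det(\Sigma_T/m)\le2m .
\]
Hence $\langle\phi(x),\Sigma_T^{-1}\phi(x)\rangle\le4m/T$ for all $x$.

The eigenvectors of $\Sigma_T$ with eigenvalue above $2m$ span a space of dimension at most $2m/\log2<3m$. The component of any $\phi(x)$ orthogonal to this space has squared norm at most $8m^2/T$. Take a $T^{-1/2}$-net of the unit ball of the space. It has at most $(3\sqrt T)^{3m}$ elements, and it approximates the whole RKHS unit ball within $4m/\sqrt T$ in the supremum norm.

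Shift its elements down by $4m/\sqrt T$ and form all $(N+1)$-tuples. We obtain a finite set that contains some $\underline h=(\underline f,\underline g)$ with
\[
\underline h\le h\le\underline h+(8m/\sqrt T)\one .
\]
For each tuple, put in $\Pi$ a policy that minimizes $\underline f(\cdot,z)$ subject to $\underline g(\cdot,z)\le0$, with an arbitrary choice if this problem is infeasible. Then $\log|\Pi|=\cO(m\log(3T))$.

For the tuple displayed above, $\theta^*(z)$ is feasible. Its policy therefore satisfies $f\le f(\theta^*(z),z)+8m/\sqrt T$ and $g\le(8m/\sqrt T)\one$ at every step. Since $mn\le2T$, it satisfies~\eqref{eq:adm} with $D=16\sqrt T$ on the intervals of length at most $n$. Apply Thm.~\ref{thm:main} with $\tau=0$, and add $8m\sqrt T$ to the regret.
\end{proof}

\end{document}
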